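# Limits on the accuracy of least squares in weak periodic vector autoregressive time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines which matrices can be the asymptotic covariance $\Theta$ of the least squares estimator in a causal periodic vector autoregression of constant order with uncorrelated, strongly mixing innovations. The coefficients and the innovation variances are held fixed. For $m$-dependent innovations, $\Theta$ dominates an explicit matrix: the part of the standard covariance that is due to lags beyond $3m$. In dimension at least two, when a characteristic multiplier of smallest modulus is real and nonzero, this bound gives the least possible eigenvalue of $\Theta$ up to a power of $m$. Without finite dependence there is no such bound: every positive semidefinite matrix, zero included, is produced by bounded and geometrically mixing innovations. Under the usual moment and mixing conditions, a contrast with zero asymptotic variance is estimated from $N$ cycles with error $O_P(1/N)$. An example shows that, when $\Theta$ is singular and the dimension is large, the kernel-based modified Wald test can have asymptotic size close to one.

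## 1. Introduction

Periodic vector autoregressive (PVAR) models describe multivariate series whose dynamics change with the season. For independent innovations (the strong case), Ursu and Duchesne (2009) showed that the least squares estimator has an asymptotic covariance $\Theta_S$ which is block diagonal across seasons, with Kronecker products as blocks. Boubacar Maïnassara and Ursu (2024), hereafter BMU, treated innovations that are only uncorrelated (the weak case). They obtained a sandwich matrix $\Theta$ and a modified Wald test, the latter under an additional invertibility assumption. Their work extends Francq and Raïssi (2007) and Francq, Roy and Saidi (2011). Dzikowski and Jentsch (2024) give a related limit theorem under general linear constraints.

These theorems provide a formula for $\Theta$, but do not say which values it can take. The closest results known to us are examples and formulas. Romano and Thombs (1996) showed that the asymptotic variance of a sample autocorrelation of a weak white noise can lie on either side of its iid value. BMU report the same for least squares in their simulations. Francq and Zakoïan (2009) derived a generalized Bartlett formula for univariate noises with symmetric fourth moments. It remains to ask how large the gain in accuracy can be, whether $\Theta$ keeps any of the structure of $\Theta_S$, and whether the invertibility assumption can be dropped.

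We answer these questions under the assumptions of BMU, for models of constant order. The main lower bound says that an $m$-dependent noise can suppress the contribution of at most $3m$ lags to $\Theta$. The number is $2m$ for martingale differences and $m$ for sign-symmetric noises. None of the factors 3, 2 and 1 can be lowered in general. When the range of dependence is unlimited, every positive semidefinite matrix occurs, in every model.

Section 2 fixes the notation. Section 3 gives the lower bounds and their sharpness. Section 4 describes the attainable matrices and the possible rates of convergence. Section 5 concerns the Wald test, and Section 6 concludes. All proofs are in the Appendix.

## 2. Weak PVAR models and their asymptotic covariance

Consider the $d$-dimensional model of period $s$ and order $p$,
$$Y_t=\sum_{k=1}^p\Phi_k(t)Y_{t-k}+\epsilon_t,\qquad \Phi_k(t+s)=\Phi_k(t).\tag{1}$$
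Put $X_t=(Y_{t-1}^\top,\dots,Y_{t-p}^\top)^\top$. Then $X_{t+1}=A(t)X_t+J\epsilon_t$, where $A(t)$ is the companion matrix and $J=(I_d,0,\dots,0)^\top$. Let
$$\Pi_h(t)=A(t-1)\cdots A(t-h),\qquad \Pi_0(t)=I_{dp}.$$
The eigenvalues of $\Pi_s(t)$ do not depend on $t$ and are called the *multipliers*. Zero is a multiplier if and only if some $\Phi_p(\nu)$ is singular.

Let $\epsilon_n^*$ stack $\epsilon_{ns+1},\dots,\epsilon_{ns+s}$, and let $\alpha(h)$ be the strong mixing coefficients of $(\epsilon_n^*)$. The assumptions of BMU can be written as follows.

- **(A0):** The $\epsilon_t$ are centered and uncorrelated, with nonsingular $s$-periodic variances $\Sigma(t)$.
- **(A1):** The multipliers lie in the open unit disk.
- **(A2):** The sequence $(\epsilon_n^*)$ is strictly stationary and ergodic.
- **(A3):** For some $\kappa>0$, $E\|\epsilon_n^*\|^{4+2\kappa}<\infty$ and $\sum_h\alpha(h)^{\kappa/(2+\kappa)}<\infty$.

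Throughout, the $\Phi_k(\nu)$ and $\Sigma(\nu)$ are fixed and (A1) holds. A noise is *admissible* if it satisfies (A0), (A2) and (A3) with these variances. All admissible noises give $Y$ the same autocovariances. In particular, the positive definite matrices $\Omega(t)=\operatorname{var}(X_t)$ do not depend on the noise.

Let $\beta\in\mathbb R^D$, $D=sd^2p$, stack the vectors $\operatorname{vec}(\Phi_1(\nu),\dots,\Phi_p(\nu))$. Let $\hat\beta$ be its least squares estimator from $N$ cycles. Put $W_t=X_t\otimes\epsilon_t$, and let the score $S_N\in\mathbb R^D$ stack the sums $\sum_{n=0}^{N-1}W_{ns+\nu}$, $\nu=1,\dots,s$. With $\mathcal O=\operatorname{diag}_\nu\{\Omega(\nu)\otimes I_d\}$ and its sample version $\hat{\mathcal O}$,
$$N(\hat\beta-\beta)=\hat{\mathcal O}^{-1}S_N.\tag{2}$$
Theorem 3.1 of BMU states that, for every admissible noise, $N^{1/2}(\hat\beta-\beta)$ converges in law to $\mathcal N(0,\Theta)$, where
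$$\Theta=\mathcal O^{-1}\Psi\mathcal O^{-1},\qquad \Psi=\lim_{N\to\infty}N^{-1}\operatorname{var}(S_N).$$
The diagonal blocks of $\Psi$ are denoted by $\Psi(\nu)$. We compare $\Theta$ with
$$\Theta_{[h]}=\mathcal O^{-1}\Psi_{[h]}\mathcal O^{-1},\qquad 
\Psi_{[h]}=\operatorname{diag}_\nu\big\{\Pi_h(\nu)\Omega(\nu-h)\Pi_h^\top(\nu)\otimes\Sigma(\nu)\big\}.$$
Thus $\Theta_{[0]}=\Theta_S$, and $\Theta_{[h]}$ is the part of $\Theta_S$ due to products of innovations more than $h$ dates apart.

A noise is *$m$-dependent* if $(\epsilon_u)_{u\le t}$ and $(\epsilon_u)_{u>t+m}$ are independent for every $t$. It is *sign-symmetric* if its law is unchanged when any set of the vectors $\epsilon_t$ is multiplied by $-1$. The product noise in Section 3.3 of BMU has both properties. The symbols $\succeq$ and $\succ$ refer to the Loewner order.

## 3. Lower bounds for finitely dependent innovations

### 3.1. The bounds

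**Theorem 3.1.** *Let the noise be admissible and $m$-dependent. Then*
$$\Theta\succeq\Theta_{[3m]}.$$
*If it is also a martingale difference sequence, then $\Theta\succeq\Theta_{[2m]}$. If it is sign-symmetric, then $\Theta\succeq\Theta_{[m]}$.*

**Remark 3.1.** The bounds involve no moment of order higher than two. They are equivalent to bounds on $\Psi$, so they also apply to the constrained estimator of BMU. For $d=s=1$, the sign-symmetric case is close to the formula of Francq and Zakoïan (2009).

### 3.2. Sharpness of the bounds

Two innovations more than $m$ dates apart are independent, so one might expect $\Theta_{[m]}$ to be the correct bound in all three cases. The next theorem shows that it is not.

**Theorem 3.2.**

*(a) For every $m\ge1$, some admissible, sign-symmetric, $m$-dependent noise has $\Theta=\Theta_{[m]}$.*

*(b) Let $d\ge2$, let $\lambda\neq0$ be a real multiplier, and fix a season $\nu$. There is a vector $c\ne0$, involving only the coefficients of season $\nu$, with the following property. For every integer $q\ge2$, some admissible $\{(q+1)s-1\}$-dependent noise satisfies*
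$$c^\top\Theta c\le 3q\,\lambda^{6q-2}\,c^\top\Theta_Sc.$$

*(c) In the setting of (b), let $s=1$ and $m\ge1$. The infimum of $c^\top\Theta c$ over admissible $m$-dependent martingale differences equals $c^\top\Theta_{[2m]}c=\lambda^{4m}c^\top\Theta_Sc$.*

**Corollary 3.1.** *Let $d\ge2$, and suppose that a multiplier $\lambda$ of smallest modulus is real and nonzero. Let $\theta_m$ be the infimum of the smallest eigenvalue of $\Theta$ over admissible $m$-dependent noises. There are constants $C_1,C_2>0$, depending only on the model, such that for all $m\ge3s-1$,*
$$C_1\,m^{-2(dp-1)}|\lambda|^{6m/s}\le\theta_m\le C_2\,m\,|\lambda|^{6m/s}.$$

When $s=1$, the noises of Theorem 3.2 are functions of $m+1$ consecutive iid variables, like the example of BMU. Within this class, the factor 3 cannot be reached in a scalar autoregression of order one.

**Proposition 3.1.** *Let $d=s=p=1$, and let $\epsilon_t=g(\eta_t,\dots,\eta_{t-m})$ be admissible, with iid random vectors $\eta_t$. Then $\Theta\ge\Theta_{[2m]}$.*

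### 3.3. A bivariate example

Take $d=2$, $s=p=1$, $\Sigma=I_2$ and $\Phi=\operatorname{diag}(\phi,\phi')$ with $\phi\ne0$. The vector $c$ constructed in Theorem 3.2 then selects the coefficient $\Phi_{21}$. For $m\ge2$, the table gives the infimum of the asymptotic variance of $\hat\Phi_{21}$, divided by its value in the strong case.

| $m$-dependent noise | Infimum of the ratio | Value for $\phi=1/2$, $m=5$ |
|---|---|---|
| Sign-symmetric | $\phi^{2m}$ | $9.8\times10^{-4}$ |
| Martingale difference | $\phi^{4m}$ | $9.5\times10^{-7}$ |
| Uncorrelated only | between $\phi^{6m}$ and $3m\phi^{6m-2}$ | between $9.3\times10^{-10}$ and $5.6\times10^{-8}$ |

## 4. Attainable covariance matrices and rates of convergence

### 4.1. The range of $\Theta$

**Theorem 4.1.**

*(a) Every positive semidefinite $D\times D$ matrix is the matrix $\Theta$ of some admissible noise which is bounded and has geometrically decreasing mixing coefficients.*

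*(b) There is an integer $m_0$, depending only on the model, such that for $m\ge m_0$ every symmetric matrix $\Theta\succ\Theta_{[m]}$ is produced by an admissible $m$-dependent noise.*

**Remark 4.1.** By (a), the covariance formula of BMU cannot be supplemented by any structural restriction. The model implies no Kronecker form, no comparison with $\Theta_S$, and no constraint on the covariances between seasons beyond positive semidefiniteness.

**Remark 4.2.** For $m\ge m_0$, the set $\mathcal T_m$ of matrices produced by $m$-dependent noises satisfies
$$\{\Theta\succ\Theta_{[m]}\}\subset\mathcal T_m\subset\{\Theta\succeq\Theta_{[3m]}\}.$$
If zero is not a multiplier, then $0\prec\Theta_{[h]}\to0$, so $\bigcup_m\mathcal T_m$ is exactly the set of positive definite matrices.

### 4.2. The rate in singular directions

When $c^\top\Theta c=0$, the central limit theorem only gives an error $o_P(N^{-1/2})$. In fact no rate between $N^{-1/2}$ and $N^{-1}$ can occur.

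**Theorem 4.2.** *Let the noise be admissible.*

*(a) If $c^\top\Theta c=0$, then $c^\top(\hat\beta-\beta)=O_P(1/N)$.*

*(b) If zero is not a multiplier, then $\hat\beta-\beta$ is not $o_P(1/N)$.*

Taking $\Theta=0$ in Theorem 4.1(a), we find in every model a bounded, geometrically mixing noise for which the whole vector $\hat\beta$ converges at rate $1/N$. This is the best possible rate when zero is not a multiplier.

**Remark 4.3.** If the autocovariances $\gamma(h)$ of a stationary sequence satisfy $\sum_h|h\gamma(h)|<\infty$, a zero long-run variance makes the partial sums bounded in $L^2$. That situation is classical; see Leonov (1961) and, for finite dependence, Janson (2015). Assumption (A3) does not supply this summability, and partial sums of a mixing sequence can be tight with unbounded variance (Herrndorf, 1983). The proof of (a) therefore uses characteristic functions.

## 5. Testing linear restrictions without invertibility

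BMU establish the $\chi^2$ limit of their modified Wald statistic assuming that $\Psi(\nu)$ is invertible. For finitely dependent noises, Section 3 shows exactly when this is automatic.

**Corollary 5.1.** *If all the $\Phi_p(\nu)$ are nonsingular, then $\Psi\succ0$ for every admissible finitely dependent noise. If one of them is singular, some admissible $s$-dependent noise makes every $\Psi(\nu)$ singular.*

The second case includes the null hypothesis $\Phi_p(\nu)=0$. Since a singular direction is estimated more accurately, one might hope that the test only becomes conservative. This is false.

**Proposition 5.1.** *Let $s=p=1$, $d\ge3$, $\Phi=0$ and $\Sigma=I_d$. Consider the unconstrained modified Wald statistic $\mathrm W_N$ for $H_0:\Phi_{21}=0$. Let $\Psi$ be estimated with lag weights $f(hb_N)$, where $f$ is bounded, compactly supported and continuous at zero, $f(0)=1$, $b_N\to0$ and $Nb_N^2\to\infty$. There is a bounded admissible 5-dependent noise for which*
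$$\mathrm W_N\overset{d}{\to}\tfrac14\chi^2_{d-2}.$$

These conditions cover all the windows and bandwidths allowed by Theorem 4.2 of BMU. At the nominal 5% level, the limiting rejection probability is about 12% for $d=12$ and 50% for $d=18$. It tends to one as $d\to\infty$.

The law $\frac14\chi^2_k$ is known from Wald tests of nonlinear restrictions with a vanishing gradient (Dufour, Renault and Zinde-Walsh, 2013; Drton and Xiao, 2016). Here it arises for a single linear restriction.

## 6. Conclusions

Under (A0)–(A3), the asymptotic covariance of least squares in a weak PVAR model is an arbitrary positive semidefinite matrix, and its singular directions are estimated with error $O_P(1/N)$. Finite dependence imposes an explicit lower bound. The invertibility assumption of the modified Wald test cannot be dropped in general, although it is automatic for finitely dependent noises when zero is not a multiplier.

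Corollary 3.1 leaves a gap that is polynomial in $m$. We have also not determined the exponential rate of $\theta_m$ when $d=1$, or when no multiplier of smallest modulus is real.

## Appendix: Proofs of the main results

The letter $C$ denotes a finite constant whose value may change.

### A.1. Proof of Theorem 3.1

Let $h=3m$, $2m$ or $m$, according to the case.

**⋄ Step 1: fourth moments with one long lag.** Consider the expected product of four coordinates of the noise, taken at dates $t,\ t-k,\ t',\ t'-k'$, with $k>h$ and $k'\ge1$. We claim that it has the same value as for a Gaussian noise with variances $\Sigma(\cdot)$. That value is zero unless $(t,k)=(t',k')$.

The claim holds whenever two consecutive terms of the ordered list of dates are more than $m$ apart. Indeed, the variables then split into two independent groups, so their joint cumulant vanishes.

- In general, four dates spanning more than $3m$ contain such a gap.
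- For a martingale difference and $t\ne t'$, the latest date occurs once, so the moment is zero. If $t=t'$, at most three distinct dates span more than $2m$, so there is a gap.
- For a sign-symmetric noise, the moment is zero unless $(t,k)=(t',k')$. In that case there are two dates, more than $m$ apart.

**⋄ Step 2: decomposition of the score.** In $L^2$,
$$W_t=\sum_{k\ge1}\{\Pi_{k-1}(t)J\epsilon_{t-k}\}\otimes\epsilon_t.\tag{3}$$
The terms with $k>h$ sum to $R_t=\{\Pi_h(t)X_{t-h}\}\otimes\epsilon_t$. By Step 1, $R_t$ is uncorrelated with every $W_{t'}-R_{t'}$, and with $R_{t'}$ for $t'\ne t$. Its variance is the corresponding block of $\Psi_{[h]}$. Hence $\Psi-\Psi_{[h]}$ is the long-run variance of the stacked vectors $W_t-R_t$, which is positive semidefinite. ∎

### A.2. Proof of Theorem 3.2

**⋄ Step 1: proof of (a).** Take independent fair coins $\chi_t\in\{0,1\}$ and standard Gaussian vectors $\eta_t$. Set
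$$\epsilon_t=2^{(m+1)/2}\,\chi_t\prod_{k=1}^m(1-\chi_{t-k})\;\Sigma^{1/2}(t)\eta_t.$$
This noise is admissible, sign-symmetric and $m$-dependent. Its nonzero values are more than $m$ dates apart. The terms of (3) with $k\le m$ therefore vanish, and $\Psi=\Psi_{[m]}$ by A.1.

**⋄ Step 2: reduction to two scalar sequences.** Choose $l\ne0$ with $l^\top\Pi_s(\nu)=\lambda l^\top$, and put $y_{n-1}=l^\top X_{ns+\nu}$. Then
$$y_n=\lambda y_{n-1}+u_n,$$
where $u_n$ is a linear form in the block $E_n=(\epsilon_{ns+\nu},\dots,\epsilon_{ns+\nu+s-1})$. This form is nonzero because $\Omega(\nu)\succ0$. Scale $l$ so that $\operatorname{var}(u_n)=1$.

Since $d\ge2$, there is a vector $g$ such that $e_n=g^\top\epsilon_{ns+\nu}$ has variance one and is uncorrelated with $u_n$. Let $c$ have block $\Omega(\nu)l\otimes g$ in season $\nu$ and zeros elsewhere. Then $c^\top\Theta c$ is the long-run variance of $e_ny_{n-1}$, and $c^\top\Theta_Sc=1/(1-\lambda^2)$.

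Complete these two forms to a basis that is orthonormal for $\operatorname{var}(E_n)$, and give the other coordinates independent standard Gaussian values. Any stationary $q$-dependent white noise $(u_n,e_n)$, with variance $I_2$ and all moments finite, then defines an admissible $\{(q+1)s-1\}$-dependent noise $\epsilon$.

**⋄ Step 3: an almost white pair for (b).** Take four independent iid sequences: $a_n$ and $b_n$ standard Gaussian, $\chi_n$ Bernoulli$(1/q)$, and $\tau_n$ Bernoulli$(\delta)$. Put $\pi=(1-1/q)^{q-1}>1/3$ and
$$F_i=q\chi_{i+q},\qquad B_j=\pi^{-1}\prod_{k=j-q+1}^{j-1}(1-\chi_k).$$
Both have mean one, with $EF_i^2=q$ and $EB_j^2=1/\pi$. Define $y_n=\sum_{i\le n}\lambda^{n-i}w_{n,i}a_i$, where
$$w_{n,i}=\begin{cases}(1-\tau_{n-q+1})\prod_{k=i}^{n}(1-\tau_k),& i\le n<i+q,\\[3pt] F_i\prod_{k=i}^{i+q}(1-\tau_k),& n\ge i+q.\end{cases}$$
Set
$$u_n=y_n-\lambda y_{n-1},\qquad e_n=\delta^{-1/2}\big\{\tau_{n-q}b_{n-q}+\lambda^{q-1}(B_{n-1}-1)\tau_{n-1}b_{n-1}\big\}.$$
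With $w_{n-1,n}=0$, we have $u_n=\sum_{i=n-q}^n\lambda^{n-i}(w_{n,i}-w_{n-1,i})a_i$. So $(u_n,e_n)$ involves only iid variables with indices in $[n-q,n]$, and is $q$-dependent.

Because $EB_j=1$, the sequence $e$ is white, with variance $v_e\ge1$. It is uncorrelated with $u$ at all lags, since $u$ does not involve $b$.

As $\delta\to0$, the autocovariances of $u$ tend to those of $a_n+\lambda^q(F_{n-q}-1)a_{n-q}$. This limit is white, with variance $v_u\ge1$.

**⋄ Step 4: the long-run variance.** Up to a bounded number of end terms,
$$\sum_ne_ny_{n-1}=\sum_j\delta^{-1/2}\tau_jb_j\Delta_j,\qquad \Delta_j=y_{j+q-1}+\lambda^{q-1}(B_j-1)y_j.$$
The summands on the right are uncorrelated. The long-run variance is therefore $E(\Delta_j^2\mid\tau_j=1)$.

Suppose that $\tau_j=1$. In both $y_j$ and $y_{j+q-1}$, every weight with $i\ge j-q$ contains the factor $1-\tau_j$ and vanishes. The weights with $i<j-q$ are the same in both. Hence $y_{j+q-1}=\lambda^{q-1}y_j$, and
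$$\Delta_j=\lambda^{q-1}B_j\sum_{i<j-q}\lambda^{j-i}w_{j,i}a_i,\qquad 0\le w_{j,i}\le F_i.$$
Now $B_jF_i=0$ for $j-2q<i<j-q$, while $B_j$ and $F_i$ are independent for $i\le j-2q$. It follows that
$$E(\Delta_j^2\mid\tau_j=1)\le\lambda^{2q-2}\,\frac q\pi\sum_{k\ge2q}\lambda^{2k}=\frac{q\lambda^{6q-2}}{\pi(1-\lambda^2)}.\tag{4}$$

**⋄ Step 5: exact whiteness.** Let $f_\delta(\omega)=\sum_{|h|\le q}\operatorname{cov}(u_0,u_h)\cos(h\omega)$ and $M_\delta=\max f_\delta$. Take an independent centered stationary Gaussian sequence $u'$ with spectral density proportional to $M_\delta-f_\delta$, so that $u+u'$ is white with variance $M_\delta$. It is $q$-dependent. Let $y'_n=\sum_{k\ge0}\lambda^ku'_{n-k}$.

The pair $\big((u+u')/\sqrt{M_\delta},\ e/\sqrt{v_e}\big)$ meets the requirements of Step 2. Its long-run variance is
$$M_\delta^{-1}\big\{v_e^{-1}E(\Delta_j^2\mid\tau_j=1)+\operatorname{var}(y'_0)\big\}.$$
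As $\delta\to0$, $f_\delta\to v_u$ uniformly. Thus $M_\delta\to v_u\ge1$ and $\operatorname{var}(y_0')\to0$. Since $1/\pi<3$, inequality (4) gives (b) for small $\delta$.

**⋄ Step 6: proof of (c).** Keep $a_n$ and $b_n$. Let $\tau_n$ now equal $1$ or $-1$ with probability $\delta$ each, and zero otherwise. Set
$$u_n=a_n\mathbf 1\{\tau_{n-m+1}=\dots=\tau_n=0\}+\tau_n\sum_{k=1}^m\lambda^ka_{n-k},\qquad e_n=\delta^{-1/2}\mathbf 1\{\tau_{n-m}=-1\}\,b_n.$$
This is an $m$-dependent martingale difference with uncorrelated components. We have $\operatorname{var}(e_n)=1$, and $\operatorname{var}(u_n)\to1$ as $\delta\to0$. The long-run variance of $e_ny_{n-1}$ is $E(y_{m-1}^2\mid\tau_0=-1)$.

If $\tau_0=-1$ and all other $\tau_i$ vanish, then $u_i=a_i$ for $i<0$, $u_0=-\sum_{k=1}^m\lambda^ka_{-k}$, and $u_i=0$ for $0<i<m$. In that case
$$y_{m-1}=\lambda^{m-1}\sum_{k>m}\lambda^ka_{-k}.$$
By dominated convergence, the long-run variance tends to $\lambda^{4m}/(1-\lambda^2)$. Rescale $u$ to variance one and apply Step 2, which preserves the martingale difference property when $s=1$. The matching lower bound is Theorem 3.1, since $l^\top\Pi_{2m}=\lambda^{2m}l^\top$. ∎

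### A.3. Proofs of Corollaries 3.1 and 5.1

The Jordan form of $\Pi_s(\nu)^{-1}$ gives $\|\Pi_h(\nu)^{-1}\|\le Ch^{dp-1}|\lambda|^{-h/s}$. With $h=3m$, Theorem 3.1 yields the lower bound in Corollary 3.1. The upper bound is Theorem 3.2(b) with $q=\lfloor(m+1)/s\rfloor-1$.

If all the $\Phi_p(\nu)$ are nonsingular, then $\Psi\succeq\Psi_{[3m]}\succ0$. Otherwise every $\Pi_s(\nu)$ is singular, and we apply Theorem 3.2(a) with $m=s$. ∎

### A.4. Proof of Proposition 3.1

We may assume that $\Sigma=1$, that the coefficient $\phi$ is nonzero, and that the $\eta_t$ are uniform on $[0,1]$. Finite products of Walsh functions of the $\eta_t$ form an orthonormal basis that is closed under multiplication.

Let $\omega$ range over the nonconstant basis elements whose first date is $0$ and whose last date $r_\omega$ is at most $m$. Write $\omega_i$ for the shift of $\omega$ by $i$. Then
$$\epsilon_t=\sum_\omega\sum_{k=r_\omega}^m c_{\omega,k}\,\omega_{t-k}.$$
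With $c_\omega(z)=\sum_kc_{\omega,k}z^k$, whiteness means that $\sum_\omega c_\omega(z)c_\omega(1/z)=1$ for all $z\neq0$.

Consider the basis element $\omega_i\,\omega'_{j-r_{\omega'}}$ with $j-i>2m$. Its two factors lie in the disjoint intervals $[i,i+m]$ and $[j-m,j]$. It has no other factorization into two elements of span at most $m$. The left factor occurs only in $\epsilon_t$ with $t\le i+m$, and the right factor only in $\epsilon_u$ with $j\le u\le j+m$.

For $1\le j\le N-m$, its coefficient in $S_N=\sum_{u=1}^N\sum_{t<u}\phi^{u-t-1}\epsilon_t\epsilon_u$ is therefore
$$\phi^{\,j-i-1-r_{\omega'}}\,c_\omega(1/\phi)\,c_{\omega'}(\phi).$$
Since $|\phi|^{-r_{\omega'}}\ge1$, the Bessel and Cauchy–Schwarz inequalities give
$$\Psi\ge\sum_{k>2m}\phi^{2(k-1)}\sum_\omega c_\omega(1/\phi)^2\sum_{\omega'}c_{\omega'}(\phi)^2\ge\frac{\phi^{4m}}{1-\phi^2}=\Psi_{[2m]}.\qquad∎$$

### A.5. Proof of Theorem 4.1

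It is equivalent to prescribe $\Psi$. For (a), we construct $Y$ and recover $\epsilon$ from (1).

**⋄ Step 1: the score as a linear function of a kernel.** A *kernel* is a family of $d\times d$ matrices with $G(t+s,t'+s)=G(t,t')=G(t',t)^\top$. It has *width* $H$ if it vanishes for $|t-t'|>H$. Norms and positivity refer to the associated operator on $\ell^2(\mathbb Z,\mathbb R^d)$. Let $\mathcal L(G)\in\mathbb R^D$ stack the vectors
$$\operatorname{vec}\Big\{G(\nu,\nu-k)-\sum_{j=1}^p\Phi_j(\nu)G(\nu-j,\nu-k)\Big\},\qquad 1\le\nu\le s,\ 1\le k\le p.$$
This map uses only the entries with $|t-t'|\le p$. The covariance kernel $\Gamma$ of the model satisfies $\mathcal L(\Gamma)=0$, by the Yule–Walker equations.

For a deterministic sequence $y\in\ell^2$, put $G_y(t,t')=\sum_{n\in\mathbb Z}y_{t+ns}y_{t'+ns}^\top$. Compute $X_t$ and $\epsilon_t$ from $y$ by (1). Its total score, which stacks the sums $\sum_{n\in\mathbb Z}W_{ns+\nu}$, is $Q(y)=\mathcal L(G_y)$.

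The map $\mathcal L$ is onto. To see this, fix a date $t$ and vectors $x$ and $e$. Consider the two sequences that vanish before $t-p$ and have $X_t=x$, $\epsilon_t=\pm e$, and $\epsilon_u=0$ for $u>t$. They lie in $\ell^2$ by (A1). Their scores differ by $2x\otimes e$ in the season of $t$, and by zero in the other seasons. Such vectors span $\mathbb R^D$.

Let $\mathcal R$ be a linear right inverse of $\mathcal L$ with values in the kernels of width $p$.

**⋄ Step 2: packets with a prescribed score.** Let $G\succeq0$ have width $H$. By the matrix Fejér–Riesz theorem, it is the covariance of a $ds$-dimensional moving average of order at most $H$, with time counted in cycles (Hannan, 1970). Equivalently, $G=\sum_{i=1}^{ds}G_{y^i}$, where each $y^i$ occupies $H+1$ cycles.

Place these pieces one after another, follow each by $p$ empty cycles, and give them independent random signs. We call the result $y$ a *packet* for $G$. It satisfies $Ey=0$ and $EG_y=G$. For every choice of the signs, $G_y$ agrees with $G$ on $|t-t'|\le p$. Hence
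$$Q(y)=\mathcal L(G),\qquad \sum_t\|y_t\|^2=\sum_{\nu=1}^s\operatorname{tr}G(\nu,\nu).\tag{5}$$

**⋄ Step 3: a random kernel with mean $\Gamma$.** The filter in (1) is bounded on $\ell^2$ and the $\Sigma(\nu)$ are nonsingular, so $\Gamma\succeq\gamma I$ for some $\gamma>0$. Let $\Gamma^{(h)}$ keep the entries of $\Gamma$ with $|t-t'|=h$. By (A1), $\|\Gamma^{(h)}\|\le C\rho^h$ for some $\rho\in(0,1)$.

Choose $H_0\ge p$ with $C\rho^{H_0+1}/(1-\rho)\le\gamma/3$. Take three independent variables:

- an integer $H>H_0$ with probabilities $\pi_h=(1-\rho)\rho^{h-H_0-1}$;
- a fair coin $\chi\in\{0,1\}$;
- a centered vector $\zeta$ with finitely many values and variance $\Psi$.

Set $T=ds(H+1+p)+T_0+\chi$ and $\mu=ET$. Take the integer $T_0$ so large that $\mu^{-1/2}\|\mathcal R\zeta\|\le\gamma/3$. The kernel
$$G=\sum_{h\le H_0}\Gamma^{(h)}+\pi_H^{-1}\Gamma^{(H)}+\mu^{-1/2}\mathcal R\zeta$$
has width $H$ and satisfies $\|G-\Gamma\|\le\gamma$. Therefore
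$$G\succeq0,\qquad EG=\Gamma,\qquad\mathcal L(G)=\mu^{-1/2}\zeta.$$

**⋄ Step 4: proof of (a).** Take a packet for $\mu G$, and extend it by zeros to a length of $T$ cycles. Let $Y$ be the stationary version, with time counted in cycles, of a concatenation of independent copies. It is centered, and it is bounded by (5).

Different packets are uncorrelated because of their signs, and packets start at rate $1/\mu$. So $Y$ has covariance kernel $\mu^{-1}E(\mu G)=\Gamma$. The sequence $\epsilon$ defined by (1) is thus bounded and satisfies (A0), and $Y$ is the causal solution.

To check mixing, let $U_n$ be the renewal probabilities of $T$, with $U_n=0$ for $n<0$. The law of $T$ is aperiodic and has an exponential moment, so $U_n\to1/\mu$ geometrically (Kendall, 1959). Start the process at a renewal. Its law from cycle $h$ onwards is determined by the law of the age of the packet covering $h$. Its total variation distance from the stationary law is therefore at most
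$$\sum_{k\ge0}|U_{h-k}-1/\mu|\,P(T>k),$$
which decreases geometrically. In the stationary process, the waiting time for the next renewal has an exponential tail. Conditioning on the past up to that renewal shows that $\alpha(h)$ decreases geometrically. Hence (A2) and (A3) hold.

By (5), each complete packet contributes $\mu^{1/2}\zeta$ to $S_N$, and the two incomplete packets contribute a bounded amount. The copies of $\zeta$ are independent of the renewal times, and the mean number of complete packets is $N/\mu+O(1)$. Thus $N^{-1}\operatorname{var}(S_N)\to\Psi$.

**⋄ Step 5: proof of (b).** Apply Step 2 to $\sum_{h\le H_0}\Gamma^{(h)}+\mathcal Rz$ for small $z$, fix the signs, and rescale. This shows that every $z\in\mathbb R^D$ equals $Q(y)$ for a finitely supported $y$ whose innovation sequence $v$ occupies at most $m_0$ consecutive dates. Here $m_0$ depends only on the model.

For a white noise with variances $\Sigma(\cdot)$, expanding the fourth moments in (3) gives $\Psi=\Psi_{[0]}+\mathcal C(\epsilon)$, where $\mathcal C$ is linear in the fourth cumulants. The same expression defines $\mathcal C$ for correlated, finitely dependent sequences. It is additive over independent summands, homogeneous of degree four, and zero for Gaussian sequences.

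Let $\xi_n$ be centered iid scalars with fourth cumulant one. The cumulants of the sequence $\sum_n\xi_nv_{t-ns}$ at dates $t_1,\dots,t_4$ are $\sum_nv_{t_1-ns}\otimes\dots\otimes v_{t_4-ns}$. The sum defining $\mathcal C$ then factorizes and equals $Q(y)Q(y)^\top$.

Now let $m\ge m_0$ and let the target be $\Psi\succ\Psi_{[m]}$. For $\vartheta<1$ close to one, we can write
$$\Psi=\vartheta^2\Psi_{[m]}+(1-\vartheta^2)\Psi_{[0]}+\sum_{i=1}^Dz_iz_i^\top.$$
Let $\epsilon^0$ be the noise of Theorem 3.2(a). Let $v^i$ correspond to $z_i$, and put $\epsilon'_t=\sum_{i,n}\xi_n^iv^i_{t-ns}$. Here the $\xi^i_n$ are iid, symmetric and three-valued, with fourth cumulant one and variance $\sigma^2$. Such variables exist for every $\sigma^2>0$.

For small $\sigma^2$, the kernel $(1-\vartheta)\Sigma(t)\mathbf 1\{t=t'\}-\operatorname{cov}(\epsilon'_t,\epsilon'_{t'})$ is positive and has width $m_0$. Let $\epsilon''$ be a centered Gaussian sequence with this covariance, and take the three sequences independent. Then $\sqrt\vartheta\,\epsilon^0+\epsilon'+\epsilon''$ is admissible and $m$-dependent. Its long-run score variance is
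$$\Psi_{[0]}+\vartheta^2(\Psi_{[m]}-\Psi_{[0]})+\sum_iz_iz_i^\top=\Psi.\qquad∎$$

### A.6. Proof of Theorem 4.2

For (a), put $Z_N=c^\top\mathcal O^{-1}S_N$. It is centered, with $\operatorname{var}(Z_N)=o(N)$. Let $\varphi_N$ be its characteristic function and $\psi_N=|\varphi_N|^2$.

**⋄ Step 1: approximate factorization.** Write $Z_{N+N'}=Z_N+Z'$, where $Z'$ has the law of $Z_{N'}$. In the expansion (3) of $Z'$, delete every product that involves a cycle earlier than $N+h$, where $h\ge1$. The coefficients decay geometrically, so this changes $Z'$ by at most $Ch$ in $L^1$.

Assumption (A3) and the monotonicity of $\alpha$ give $\alpha(h)\le C/h$. By the covariance inequality for bounded variables,
$$|\varphi_{N+N'}(\theta)-\varphi_N(\theta)\varphi_{N'}(\theta)|\le C|\theta|h+C/h.$$
Take $h=\lceil|\theta|^{-1/2}\rceil$ and apply this twice. Uniformly in $N$ and $0<|\theta|\le1$,
$$\psi_{3N}(\theta)\le\psi_N(\theta)^3+C|\theta|^{1/2}.\tag{6}$$

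**⋄ Step 2: iteration over scales.** Fix $N$ and $\theta$, and put $\gamma_j=1-\psi_{3^jN}(2^{-j}\theta)$. Then
$$\gamma_j\le4^{-j}\theta^2\operatorname{var}(Z_{3^jN})=o\{(3/4)^j\}.$$
A real characteristic function satisfies $1-\psi(\theta/2)\ge\{1-\psi(\theta)\}/4$. Hence (6) gives
$$\gamma_{j+1}\ge1-(1-\gamma_j/4)^3-C|\theta|^{1/2}2^{-j/2}.$$
The function $1-(1-z/4)^3$ is increasing on $[0,1]$, and is at least $3z/4-3z^2/16$ there.

Put $x=\min(\gamma_0,1/2)$ and $g_j=\min\{(4/3)^j\gamma_j,\,x\}$. Then $g_0=x$, $g_j\to0$, and
$$g_{j+1}\ge g_j-\tfrac14(3/4)^jx^2-C|\theta|^{1/2}(2\sqrt2/3)^j.$$
Since $2\sqrt2/3<1$, summing over $j$ yields $x\le x^2+C|\theta|^{1/2}$. As $x\le1/2$, we get $x\le2C|\theta|^{1/2}$. For all small $\theta$, therefore,
$$\sup_N\{1-\psi_N(\theta)\}\le C|\theta|^{1/2}.$$

**⋄ Step 3: tightness.** The last bound shows that the symmetrizations of the $Z_N$ are tight. So is $Z_N-\mu_N$, where $\mu_N$ is a median of $Z_N$.

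Since $Z_{2N}$ is a sum of two variables distributed as $Z_N$, this tightness implies $|\mu_{2N}-2\mu_N|\le C$ for all $N$. Hence $|2^{-j}\mu_{2^jN}-\mu_N|\le C$ for all $j$. Chebyshev's inequality gives $\mu_n=O(\sqrt n)$, so letting $j\to\infty$ yields $|\mu_N|\le C$. Thus $Z_N=O_P(1)$.

**⋄ Step 4: proof of (a).** Truncate the moving average of $X_t$ and apply the inequality of Davydov (1968). Entries of $X_tX_t^\top$ that are $h$ cycles apart then have covariance $O\{\rho^h+\alpha(\lfloor h/2\rfloor)^{\kappa/(2+\kappa)}\}$ for some $\rho<1$. This is summable, so $\hat{\mathcal O}-\mathcal O=O_P(N^{-1/2})$. By (2),
$$Nc^\top(\hat\beta-\beta)=Z_N+c^\top(\hat{\mathcal O}^{-1}-\mathcal O^{-1})S_N=O_P(1).$$

**⋄ Step 5: proof of (b).** If $N(\hat\beta-\beta)\to0$ in probability, then so do $S_N$ and $S_{N+1}-S_N$. By stationarity, $X_t\otimes\epsilon_t=0$ almost surely for all $t$.

On the event $\{X_t\ne0\}$ we then have $\epsilon_t=0$ and $X_{t+1}=A(t)X_t\ne0$. By induction, $\epsilon_u=0$ for all $u\ge t$ on an event of positive probability. This contradicts (A0) and the ergodic theorem. ∎

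### A.7. Proof of Proposition 5.1

**⋄ Step 1: the noise.** Put $k=d-2$ and write $Y_t=\epsilon_t=(z_t,y_t,x_t^\top)^\top$, with $x_t\in\mathbb R^k$. Toss fair coins $\chi_t$, and mark the date $t$ when $\chi_t=1$ and $\chi_{t-1}=\chi_{t-2}=\chi_{t-3}=0$. Marks have probability $1/16$ and are at least four dates apart.

At each marked date $t$, draw independent uniform signs $\zeta,\sigma\in\{\pm1\}$ and $\xi\in\{\pm1\}^k$. Set
$$z_t=4\zeta,\qquad x_t=\sqrt8\,\xi,\qquad x_{t+1}=\sqrt8\,\sigma\xi,\qquad y_{t+2}=4\sigma\zeta.$$
All other values are zero. This is a bounded 5-dependent white noise with variance $I_d$.

The sequence $V_t=z_tx_t$ is white with variance $8I_k$, and
$$z_ty_t=z_{t-1}y_t=y_{t-1}y_t=0,\qquad x_{t-1}y_t=V_{t-2}.\tag{7}$$
With $\bar V=N^{-1}\sum_{t=1}^NV_{t-1}$, the central limit theorem for finitely dependent sequences gives $N\|\bar V\|^2\overset d\to8\chi_k^2$.

**⋄ Step 2: the estimator.** Let $\hat r$ be the first column of $\hat\Omega^{-1}$. Since $\hat\Omega^{-1}=2I_d-\hat\Omega+O_P(1/N)$, its $x$-part is $-\bar V+O_P(1/N)$. By (7), the first two entries of $N^{-1}\sum_tY_{t-1}y_t$ are zero, and its $x$-part is $\bar V+O(1/N)$. Hence
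$$\hat\Phi_{21}=-\|\bar V\|^2+O_P(N^{-3/2}).$$
Also, the fitted coefficient vector in the equation for $y_t$ is $\hat b=(0,0,\bar V^\top)^\top+O_P(1/N)$.

**⋄ Step 3: the estimated variance.** The denominator $\hat v$ of $\mathrm W_N=N\hat\Phi_{21}^2/\hat v$ is the kernel estimator applied to the sequence
$$(\hat r^\top Y_{t-1})(y_t-\hat b^\top Y_{t-1})=-\bar V^\top(V_{t-1}+V_{t-2})+O_P(1/N).$$
The remainder is uniform in $t$, because $Y$ is bounded. There are $O(1/b_N)$ nonzero lag weights, so it contributes $O_P(b_N^{-1}N^{-3/2})=o_P(1/N)$ to $\hat v$.

The sequence $V_{t-1}+V_{t-2}$ is bounded and finitely dependent. Its sample autocovariances have $L^2$ error $O(N^{-1/2})$, uniformly in the lag. Its kernel estimator therefore converges in probability to its long-run variance $32I_k$. Thus $\hat v=32\|\bar V\|^2+o_P(1/N)$, and
$$\mathrm W_N=\frac{N\|\bar V\|^2}{32}+o_P(1)\overset d\to\tfrac14\chi_k^2.\qquad∎$$
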